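# Double Updating with a Logarithmic Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Updating Online Learning (DUOL), due to Zhao, Hoi and Jin (2011), changes two example weights per trial. Against a competitor $f$ with hinge loss $\mathcal L(f)$, it makes at most $\|f\|^2+2C\mathcal L(f)$ mistakes, less a credit for the double updates it performs. We give a deterministic polynomial-time double updating algorithm that keeps this guarantee, with the leading terms multiplied by $1+\epsilon$, and also makes at most $(1+\epsilon)\mathcal L(f)+O_\epsilon(d^2\log(2+d+\|f\|))$ mistakes on data of rank $d$. It knows neither $d$ nor $\|f\|$. For Gaussian kernels on bounded domains the additive term is polylogarithmic in $\|f\|$. Neither DUOL nor any deterministic single updating algorithm admits such a bound, even in three dimensions. We also determine the best possible bound for deterministic algorithms that change $k$ weights per trial, $2\le k\le d/5$. For loss $L$ and norm $B\ge\mathrm{poly}(d+L)$ it is $L+\Theta(\Lambda+\Lambda^{1/3}L^{2/3})$, where $\Lambda=(d^2/k)\log B$.

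**Keywords:** online learning, kernel method, double updating, mistake bounds, lower bounds

## 1. Introduction

A kernel classifier is a weighted sum of past examples. The Perceptron and Passive-Aggressive algorithms choose each weight once (Rosenblatt, 1958; Crammer et al., 2006). Zhao et al. (2011) proposed to revise one earlier weight in each trial as well. Their main result (Theorem 4) states that, for parameters $C\ge1$ and $\rho\in[0,1)$ and every $f$, the number $M$ of mistakes of DUOL satisfies

$$M\le\|f\|^2+2C\mathcal L(f)-G,\qquad G=\frac{\rho^2}{2}M_d^w(\rho)+\frac{1+\rho}{1-\rho}M_d^s(\rho).\tag{1}$$

Here $M_d^w(\rho)$ and $M_d^s(\rho)$ count the mistakes at which DUOL performs what they call a weak or a strong double update. The credit $G$ depends on the run, so (1) leaves open how much the second update is worth in the worst case.

We show that in fixed dimension it is worth an exponential improvement in the dependence on $\|f\|$. Our algorithm, **Centered DUOL** (C-DUOL), alternates between DUOL and a procedure that moves the classifier, one weight at a time, to a center of the classifiers with small loss. Under the assumptions of (1), it satisfies both

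$$M\le(1+\epsilon)\big(\|f\|^2+2C\mathcal L(f)\big)-G\qquad\text{and}\qquad M\le(1+\epsilon)\mathcal L(f)+O\big(\epsilon^{-3}r^2\log R\big).$$

Here $R=2+\|f\|+2M$, and $r$ is a numerical rank of the data (Theorem 1).

We then prove a lower bound for all deterministic algorithms that change few weights per trial (Theorem 2). For large competitor norms, it shows that the squared rank is necessary and that the optimal number of mistakes in excess of the loss $L$ grows as $L^{2/3}$.

Section 2 discusses earlier work. Section 3 develops the algorithm and its mistake bound, and Section 4 proves optimality. Sections 5 and 6 give limitations and conclusions. Three technical proofs appear in the appendices.

## 2. Related Work

The closest work is that of Zhao et al. (2011), whose analysis uses the dual ascent framework of Shalev-Shwartz and Singer (2006). For single updates, the Perceptron satisfies $M\le\mathcal L(f)+\|f\|\sqrt M$ (see Mohri and Rostamizadeh, 2013). Budget algorithms revise old weights to limit storage, and their bounds remain polynomial in the competitor norm (Orabona et al., 2008; Liao et al., 2023). Second-order algorithms exploit the spectrum of the data (Cesa-Bianchi et al., 2005; Orabona and Crammer, 2010). They may change every weight in one update, and their bounds involve the scores $f(x_t)$, which can be of order $\|f\|$.

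Logarithmic dependence on the norm is known when updates are unrestricted. Cutting-plane methods achieve it on separable data (Maass and Turán, 1994), with $O(d\log\|f\|)$ mistakes in dimension $d$ (Gilad-Bachrach et al., 2004). On non-separable data, exponential weights give regret bounds of type $\sqrt{Td\log\|f\|}$ (Qian et al., 2024; Montasser et al., 2025). These methods place no limit on how the predictor changes between trials. To our knowledge, no logarithmic bound was known for double updating, and the optimal bound for $k$ updates had not been determined.

Several of our tools are borrowed.

- The center is a soft version of the inscribed ellipsoid of Tarasov et al. (1988). Its objective resembles that of confidence-weighted learning (Crammer et al., 2008).
- We track the span of the data with the approximate linear dependence test of Engel et al. (2004).
- Batching is a standard way to limit switching (Arora et al., 2012).
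- The lower bounds use the orthogonal adversary of Abernethy et al. (2008), which Chen et al. (2020) adapted to obtain regret $T/\sqrt K$ with $K$ switches.

Our learner, unlike that of Chen et al., may change its classifier in every trial. The new step in the lower bound is to construct examples on which every useful change costs about $d/k$ mistakes.

## 3. Centered Double Updating for Binary Classification

We first fix the model and show why a new algorithm is needed. We then build the algorithm and prove its mistake bound.

### 3.1 Preliminaries and Notations

Let $\mathcal H_\kappa$ be the RKHS of a kernel with $\kappa(x,x)\le1$. For examples $(x_t,y_t)$, $t\le T$, with $y_t\in\{-1,+1\}$, put $z_t=y_t\kappa(x_t,\cdot)$. The learner keeps $f_t=\sum_{i\le t}\alpha_{t,i}z_i$, starting from $f_0=0$, and predicts $\mathrm{sign}(f_{t-1}(x_t))$, with $\mathrm{sign}(0)=1$. A mistake implies $\langle f_{t-1},z_t\rangle\le0$. Conversely, for the linear kernel, any $z$ with $\langle f_{t-1},z\rangle\le0$ causes a mistake when presented as $(x,y)=(-z,-1)$.

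An algorithm is **$k$-updating** if in trial $t$ it sets the weight of $z_t$ and changes at most $k-1$ earlier weights. A weight may be zero. Single and double updating mean $k=1$ and $k=2$.

Write $\ell(s)=\max(0,1-s)$ and $\mathcal L_I(f)=\sum_{t\in I}\ell(\langle f,z_t\rangle)$. We omit $I$ when it consists of all trials. Logarithms are natural unless a base is shown.

The **$\delta$-rank** $r(\delta)$ is the length of the longest subsequence of $z_1,\dots,z_T$ in which every term is at distance more than $\delta$ from the span of the preceding terms. We set $r(\delta)=1$ if this length is zero. For nonzero data, $r(\delta)$ is at most the rank of the Gram matrix.

DUOL acts whenever $\langle f_{t-1},z_t\rangle<1$. Among the support vectors with $\langle f_{t-1},z_b\rangle\le1$, it selects one minimizing $\langle z_t,z_b\rangle$. If this minimum is at most $-\rho$, it maximizes the dual objective $\sum_i\alpha_i-\frac12\|\sum_i\alpha_iz_i\|^2$ over $\alpha_t,\alpha_b\in[0,C]$. Otherwise it maximizes over $\alpha_t\in[0,C]$ alone. The counts in (1) refer to the example $z_b$ actually selected.

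### 3.2 Motivation

Single updating gains nothing from low dimension in the worst case.

**Proposition 1** *Let $B\ge1$. Every deterministic single updating algorithm makes at least $\lfloor B^2\rfloor$ mistakes on some sequence of unit vectors in $\mathbb R^3$ on which a competitor of norm $B$ has zero loss.*

**Proof** Fix a unit vector $e$. We maintain $\langle f_t,e\rangle^2\le t\|f_t\|^2/B^2$. If $t+1\le B^2$, the projection of $e$ on $f_t^\perp$ has length at least $1/B$. Since $\dim f_t^\perp\ge2$, there is a unit vector $z_{t+1}\perp f_t$ with $\langle z_{t+1},e\rangle=1/B$. It causes a mistake. For any weight $\alpha$,

$$B|\langle f_t+\alpha z_{t+1},e\rangle|\le\sqrt t\,\|f_t\|+|\alpha|\le\sqrt{t+1}\,\|f_t+\alpha z_{t+1}\|,$$

so the invariant persists. The competitor is $Be$. ■

DUOL also needs polynomially many mistakes, however it is tuned. The proof is in Appendix A.

**Proposition 2** *Let $B\ge2$, $C\ge1$ and $\rho\in[0,1)$. DUOL makes at least $\lfloor\max\{B^2/(20C),\,B^{1/3}/8\}\rfloor$ mistakes on some sequence of unit vectors in $\mathbb R^3$ on which a competitor of norm $B$ has zero loss.*

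Thus no sharper analysis of DUOL can give a logarithmic bound. We use the second update differently. In dimension $d$, a nonnegative combination of examples can be rewritten with at most $d$ terms, so it can be installed in $d$ trials and removed in $d$ more. We hold each installed classifier for many more than $d$ mistakes, which makes the cost of moving relatively small.

### 3.3 The Center

Fix $d\ge1$, $B\ge1$ and $0<\lambda\le1/108$. For $s\ge0$, define the smoothed hinge

$$\psi(v,s)=\mathbb E\max(0,v+sU),\qquad U\text{ uniform on }[-1,1].$$

It is jointly convex, nondecreasing in $s$, and at most $\max(0,v)+s/4$. Given $a_1,a_2,\ldots$ in the unit ball of $\mathbb R^d$, define, for $\mu\in\mathbb R^d$ and $d\times d$ matrices with $\det A>0$,

$$F_j(\mu,A)=\frac{\|\mu\|^2+\|A\|_F^2}{2B^2}-\log\det\frac AB-\frac d2+\lambda\sum_{i\le j}\psi\big(1-\langle\mu,a_i\rangle,\|A^\top a_i\|\big).$$

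This depends on $A$ only through $AA^\top$. Over positive definite $A$ it is $B^{-2}$-strongly convex and has a unique minimizer $(\mu_j,A_j)$. We call $\mu_j$ the **center** and write $\Psi_j$ for the minimum. Note that $\mu_0=0$ and $\Psi_0=0$.

**Lemma 1** *(i) We have $\mu_j=\sum_{i\le j}c_ia_i$ with $0\le c_i\le\lambda B^2$, and $(1+j)^{-1}I\preceq A_j\preceq BI$.*

*(ii) Let $h\in\mathbb R^d$, let $H\succ-I$ be symmetric, and put $\tau=(\|h\|^2+\|H\|_F^2)^{1/2}$. Then*

$$F_j\big(\mu_j+A_jh,\,A_j(I+H)\big)\ge\Psi_j+\tfrac1{12}\min(\tau,1/3)^2.$$

The proof is in Appendix B. The lemma implies that each new vector on which the center has a small score raises the minimum by almost $\lambda$.

**Lemma 2** *If $\langle\mu_{i-1},a_i\rangle\le3\lambda$ for all $i\le j$, then for every $u$ with $\|u\|\le B$,*

$$(1-11\lambda)j\le\sum_{i\le j}\ell(\langle u,a_i\rangle)+\frac1\lambda\Big(\frac12+d\log\frac B\lambda\Big).$$

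**Proof** We claim that $\Psi_i-\Psi_{i-1}\ge\lambda(1-10\lambda)$. Write $(\mu,A)=(\mu_{i-1},A_{i-1})$. Define $h$ and $H$ by $\mu_i=\mu+Ah$ and $I+H=(A^{-1}A_i^2A^{-1})^{1/2}$. Then $\Psi_i=F_i(\mu+Ah,A(I+H))$. If $\tau>1/3$, Lemma 1 and $\psi\ge0$ give an increase of at least $1/108\ge\lambda$.

Suppose $\tau\le1/3$, and put $s=\|Aa_i\|$. The arguments $(v',s')$ of the $i$-th hinge term satisfy $v'\ge1-3\lambda-\tau s$ and $s'\ge2s/3$. For $b\in[0,1]$, restricting the expectation to the event $U>2b-1$ gives $\psi(v',s')\ge(1-b)(v'+bs')$. With $b=3\tau/2$, this is at least $1-3\lambda-3\tau/2$. Hence

$$\Psi_i-\Psi_{i-1}\ge\frac{\tau^2}{12}+\lambda\Big(1-3\lambda-\frac{3\tau}2\Big)\ge\lambda(1-10\lambda).$$

Sum over $i$ and compare with

$$\Psi_j\le F_j(u,\lambda I)\le\frac12+d\log\frac B\lambda+\lambda\sum_{i\le j}\ell(\langle u,a_i\rangle)+\frac{\lambda^2j}4.\qquad■$$

### 3.4 Reaching the Center with Few Updates

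A **centering run** has parameters $(d,B,N)$, where the budget $N$ is an integer or $\infty$. It starts from a classifier $g$, whose weights it never touches, and it acts only on mistakes. Every arriving example receives weight zero. We describe the run for any $k\ge2$. Put

$$q=\Big\lceil\frac d{k-1}\Big\rceil,\qquad m=\Big\lceil\frac q\lambda\Big\rceil,\qquad\delta=\frac1{B^2N},\qquad\sigma=1+\frac{\|g\|}\lambda.$$

The run maintains a growing subspace $V\subseteq\mathcal H_\kappa$ of dimension at most $d$. Gram–Schmidt identifies $V$ consistently with the first $\dim V$ coordinates of $\mathbb R^d$.

**Algorithm 1: Centering run.** Set $V=\{0\}$. For $j=1,2,\ldots$, perform the following cycle.

1. **Choose** coefficients $\beta_i\ge0$ for the examples stored in this run, at most $d$ of them nonzero, such that
$$\sum_i\beta_i\le\lambda B^2j,\qquad\Big\|\sum_i\beta_i\tilde z_i-\mu_{j-1}\Big\|\le\lambda.$$
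2. **Load.** During the next $q$ mistakes, raise the weights of these examples to $\sigma\beta_i$, at most $k-1$ at a time.
3. **Hold** the classifier $g+\sigma\sum_i\beta_iz_i$ for the next $m$ mistakes. At each such mistake $t$:
   - If $\mathrm{dist}(z_t,V)>\delta$ and $\dim V=d$, declare *overflow* and go to step 4.
   - If $\mathrm{dist}(z_t,V)>\delta$ and $\dim V<d$, enlarge $V$ by $z_t$.
   - Store $z_t$ and its projection $\tilde z_t$ on the current $V$.

   Let $a_j$ be the average of these $m$ projections.
4. **Unload.** During the next $q$ mistakes, return the loaded weights to zero, at most $k-1$ at a time.
5. Stop if overflow was declared. Otherwise, if the run has made at least $N$ mistakes, stop and call it *completed*.

Step 1 is feasible. By Lemma 1(i), $\mu_{j-1}$ is a nonnegative combination of the stored projections with total coefficient at most $\lambda B^2j$. If more than $d$ coefficients are positive, their vectors are linearly dependent. Move along a dependence, in a direction that does not increase the total, until a coefficient vanishes, and repeat.

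**Proposition 3** *Let $N\ge1/\lambda$. At any moment of a centering run, the set $I$ of its mistaken trials satisfies, for all $f$ with $\|f\|\le B$,*

$$(1-14\lambda)|I|\le\mathcal L_I(f)+4\lambda^{-2}qd\log(B/\lambda).$$

**Proof** Every cycle index satisfies $j\le N$. In the $j$-th hold, the distance between $\mu_{j-1}$ and the classifier divided by $\sigma$ is therefore at most

$$\|g\|/\sigma+\delta\sum_i\beta_i+\lambda\le3\lambda.$$

Since $\mu_{j-1}\in V$, each example stored in this hold has $\langle\mu_{j-1},\tilde z_t\rangle=\langle\mu_{j-1},z_t\rangle\le3\lambda$. Averaging gives the hypothesis of Lemma 2.

Suppose $j$ holds have been finished without overflow. Apply Lemma 2 to the projection of $f$ on the current $V$, and multiply by $m$. The function $\ell$ is convex and 1-Lipschitz, and $|\langle f,z_t-\tilde z_t\rangle|\le B\delta\le\lambda$. Thus

$$(1-12\lambda)jm\le\mathcal L_I(f)+\frac m\lambda\Big(\frac12+d\log\frac B\lambda\Big).$$

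Also $|I|\le(j+1)(m+2q)\le(1+2\lambda)(j+1)m$. It follows that

$$(1-14\lambda)|I|\le(1-12\lambda)jm+m\le\mathcal L_I(f)+\frac{2m}\lambda d\log\frac B\lambda.$$

Finally, $m\le2q/\lambda$. ■

### 3.5 The C-DUOL Algorithm and Its Mistake Bound

It remains to choose the parameters without knowing the rank or the competitor.

**Algorithm 2: C-DUOL.** The inputs are $C$, $\rho$ and $\epsilon\in(0,1]$. Set $\lambda=\epsilon/108$ and $(d,N)=(1,2)$. Keep one copy of DUOL, which sees only the trials passed to it. Repeat the following.

1. Set $B=\exp(\lambda^3N/d^2)$.
2. If $B<N$, pass trials to DUOL until it makes $N$ further mistakes, and then call this run completed. Otherwise, execute a centering run $(d,B,N)$ with $k=2$, starting from DUOL's current classifier.
3. After completion, replace $(d,N)$ by $(d,2N)$. After overflow, replace it by $(2d,N/2)$.

Every centering run restores the classifier it started from. Hence C-DUOL is a double updating algorithm with nonnegative weights.

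**Theorem 1** *Let $(x_1,y_1),\ldots,(x_T,y_T)$ be any sequence with $\kappa(x_t,x_t)\le1$, and let $C\ge1$, $\rho\in[0,1)$ and $\epsilon\in(0,1]$. For every $f\in\mathcal H_\kappa$, the number $M$ of mistakes of C-DUOL satisfies both*

$$M\le(1+\epsilon)\big(\|f\|^2+2C\mathcal L(f)\big)-G\tag{2}$$

*and*

$$M\le(1+\epsilon)\mathcal L(f)+c\,\epsilon^{-3}\,r(R^{-17})^2\log R.\tag{3}$$

*Here $G$ is the credit in (1) earned by the copy of DUOL, $R=2+\|f\|+2M$, and $c$ is an absolute constant.*

**Proof** *Budgets.* The parameters $d$ and $N$ are powers of two, and inductively $N\ge2$. Indeed, a centering run requires $\lambda^3N\ge d^2\log N$, which forces $N\ge4$. In every centering run we therefore have

$$\lambda^{-3}d^2\le N\le B.\tag{4}$$

A cycle has at most $3d/\lambda\le N$ mistakes, so every run has at most $2N$ mistakes.

The budget increases only after a run with at least $N$ mistakes. Hence every run has $N\le\max(2,2M)\le R$. Let $S$ be the sum of the budgets of all runs except the first. Runs that follow a completion contribute at most $2M$. Runs that follow an overflow contribute at most $S/2$, because the first run is a DUOL run. Thus $S\le4M$.

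*Runs with a large enough norm parameter.* Call a centering run *good* if $B\ge\|f\|$. By (4), $\log(B/\lambda)\le\frac43\log B$. With $q=d$, Proposition 3 gives $|I|\le\mathcal L_I(f)+14\lambda|I|+6\lambda N$ for a good run. Summing,

$$M_{\rm good}\le\mathcal L_{\rm good}(f)+38\lambda M.\tag{5}$$

*Proof of (2).* A centering run that is not good has $\lambda^{-3}d^2\le N<\|f\|$. At most $\lambda^3\|f\|$ values of $d$ occur among such runs. For each value the budgets are distinct powers of two, so these runs make at most $4\|f\|$ mistakes. The total is at most $4\lambda^3\|f\|^2\le\lambda\|f\|^2$. Add (5), and add (1) for the trials passed to DUOL. This gives

$$(1-38\lambda)M\le(1+\lambda)\big(\|f\|^2+2C\mathcal L(f)\big)-G.$$

Since $(1+\lambda)/(1-38\lambda)\le1+\epsilon$ and $G\ge0$, we obtain (2).

*Proof of (3).* Put $r=r(R^{-17})$. Call a run of either kind *small* if $B<R$. Any other run has $B\ge\max(N,\|f\|)$ and is therefore a good centering run.

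We claim that every small run has $d<2r$. This is clear if $d=1$. Otherwise, consider the first run with the same $d$. Its norm parameter $B_1$ is also less than $R$. The preceding run overflowed, with dimension parameter $d/2$, norm parameter $B_1^8$ and budget at most $R$. Its tolerance $\delta$ therefore exceeded $R^{-17}$. The overflow exhibits $d/2+1$ examples, each farther than $\delta$ from the span of its predecessors. So $d/2<r$, as claimed.

For fixed $d$, small runs have distinct budgets below $\lambda^{-3}d^2\log R$, and so make at most $4\lambda^{-3}d^2\log R$ mistakes. Summing over powers of two $d<2r$ and adding (5),

$$(1-38\lambda)M\le\mathcal L(f)+22\lambda^{-3}r^2\log R.\qquad■$$

For the two most common kernels, $M$ can be removed from the right side of (3).

**Corollary 1** *Run C-DUOL with $\epsilon/4$ in place of $\epsilon$. The following hold for every $f$.*

*(i) If the Gram matrix has rank at most $d$, where $d\ge1$, then*

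$$M\le(1+\epsilon)\mathcal L(f)+O\big(\epsilon^{-3}d^2\log(2+\|f\|+d/\epsilon)\big).$$

*(ii) For a Gaussian kernel on a bounded subset of $\mathbb R^p$,*

$$M\le(1+\epsilon)\mathcal L(f)+O\big(\log^{2p+1}(2+\|f\|)\big),$$

*with a constant depending only on $\epsilon$, the bandwidth and the domain.*

**Proof** We have $\log R\le\log(2+\|f\|)+\log(1+M)$. For (i), use $r\le d$ and the inequality $a\log(1+M)\le\frac\epsilon4(1+M)+a\log(4a/\epsilon)$, valid for $a>0$, and solve for $M$.

For (ii), the kernel is $\exp(\langle x,x'\rangle/s^2)$ times normalizing factors, where $s$ is the bandwidth. Truncate this exponential at degree $n$. This gives a subspace of dimension $D\le(n+1)^p$ within distance $c_1e^{-n}$ of every $z_t$, for a constant $c_1$.

Suppose $r(\delta)\ge2D$. Then some $2D$ examples have Gram determinant greater than $\delta^{4D}$. The $D$ largest eigenvalues of their Gram matrix sum to at most $2D$, and the others sum to at most $2Dc_1^2e^{-2n}$. The arithmetic–geometric mean inequality gives $\delta^4<4c_1^2e^{-2n}$. This fails for some $n=O(\log(2/\delta))$, so $r(\delta)=O(\log^p(2/\delta))$. Substitute in (3), and bound the resulting multiple of $\log^{2p+1}(1+M)$ by $\epsilon M/4+O(1)$. ■

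**Running time.** We count real arithmetic operations and evaluations of the kernel and of elementary functions. At trial $t$ of a centering run, $d$, $j$ and $\log B$ are at most $N\le2t$. Lemma 1(i) confines the minimizer to an explicit convex body. By strong convexity, the ellipsoid method finds a point within $\lambda/3$ of the center in time polynomial in $t$. An approximately solved convex quadratic program then gives admissible coefficients that represent this point to within $2\lambda/3$. The elimination described after Algorithm 1 makes them sparse. Each trial therefore takes polynomial time.

## 4. Optimality

Consider the linear kernel on the unit ball of $\mathbb R^d$, and sequences for which some $f$ has $\|f\|\le B$ and $\mathcal L(f)\le L$. Let $M_k^*(d,B,L)$ be the smallest worst-case number of mistakes of a deterministic $k$-updating algorithm on these sequences.

The algorithm may know $d$, $B$ and $L$, use weights of either sign, and use unlimited computation. Allowing it also to multiply all weights by a positive scalar would change nothing, since that scalar can be divided out.

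**Theorem 2** *There is an absolute constant $c_0$ such that, for $2\le k\le d/5$, $L\ge0$ and $B\ge(d+L)^{c_0}$,*

$$M_k^*(d,B,L)=L+\Theta\big(\Lambda+\Lambda^{1/3}L^{2/3}\big),\qquad\Lambda=\frac{d^2}k\log B.$$

*The implied constants are absolute.*

For the lower bound, we attach to each example a *tag* in coordinates that the competitor ignores. The learner must nearly cancel its tags to avoid mistakes, but no short combination of tags nearly cancels. The next lemma, proved in Appendix C, provides such tags.

**Lemma 3** *Let $p\ge4$ and $T\ge1$ be integers, and put $\eta=1/(400Tp^3)$. There are sets $\mathcal B_1,\ldots,\mathcal B_T\subset\mathbb R^p$ of vectors of norm at most $3/4$ with the following properties.*

*(i) For every $t$ and $w\in\mathbb R^p$, some $b\in\mathcal B_t$ has $\langle w,b\rangle\le-\|w\|/(4\sqrt p)$.*

*(ii) For all choices $b_t\in\mathcal B_t$ and every $\alpha\in\mathbb R^T$ with at most $p/2$ nonzero entries, $\|\sum_t\alpha_tb_t\|\ge\eta\|\alpha\|_\infty$.*

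**Proof of Theorem 2** *Upper bound.* Execute one centering run with $g=0$, $N=\infty$ and $\lambda=\frac1{108}\min\{1,(\Lambda/L)^{1/3}\}$, taking $\lambda=1/108$ if $L=0$. It cannot overflow in $\mathbb R^d$. Since $q\le3d/k$ and $\log(B/\lambda)=O(\log B)$, Proposition 3 gives $M\le L+O(\lambda L+\lambda^{-2}\Lambda)$, as required.

*Setup of the lower bound.* Put

$$p=\lfloor d/2\rfloor,\quad n=\lfloor d/10\rfloor,\quad m=\lfloor p/(2k)\rfloor,\quad K=\lfloor\tfrac12\log_3B\rfloor,\quad J=nK.$$

For large $c_0$ these are all positive, and $Jm=\Theta(\Lambda)$. The game has $J$ stages of $T_0=\max(m,\lfloor L/J\rfloor)$ trials each. Apply Lemma 3 with $T=JT_0$, and set

$$\zeta=\frac1{100T},\qquad\theta=\Big(\frac{\zeta\eta}{16Tp^{3/2}}\Big)^{1/2}.$$

Since $1+4n+p\le d$, we may work in an orthogonal sum $E\oplus\mathbb R^p$. Here $E=\mathbb Re_0\oplus E_1\oplus\cdots\oplus E_n$, with $\|e_0\|=1$ and $\dim E_i=4$. Stages are indexed by pairs $(i,l)$. For each $i\le n$ they are played in the order $l=K,K-1,\ldots,1$. At the end of stage $(i,l)$ the adversary fixes a vector $u_{i,l}\in E_i$.

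*The adversary.* Write the classifier used in trial $t$ as $(v_t,w_t)\in E\oplus\mathbb R^p$, and put $h_t=\langle v_t,e_0\rangle$. The adversary plays $z_t=(\theta a_t,b_t)$, where $b_t$ is given by Lemma 3(i) for $w_t$. We will have $\|a_t\|\le1$, and hence $\|z_t\|\le1$.

Call the trial *free* if $\theta h_t\le\|w_t\|/(4\sqrt p)$. In a free trial the adversary takes $a_t=e_0$, which causes a mistake.

Call the other trials *balanced*. Within a stage, group them into maximal *streaks* in which successive members are at most $m$ trials apart. When a streak of stage $(i,l)$ begins, at trial $t_0$, the adversary picks a unit vector $\xi\in E_i$ orthogonal to the following three vectors:

- $v_{t_0}$;
- $\sum_{l'>l}u_{i,l'}$;
- the sum of the vectors $\xi_t$ over the earlier balanced trials of the stage.

For every trial $t$ in the streak it sets

$$\xi_t=\xi,\qquad a_t=3^{-l}\xi-\zeta e_0.$$

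At the end of the stage, let $Z=\sum\xi_t$ over its balanced trials, and put $u_{i,l}=3^lZ/(2\|Z\|)$, or $u_{i,l}=0$ if $Z=0$.

*Balanced trials are mistakes.* A balanced trial has $h_t>0$ and $\|w_t\|<4\sqrt p\,\theta h_t$. Let $t<t'$ be successive members of a streak. The two weight vectors differ by a vector $\alpha$ with at most $km\le p/2$ nonzero entries. Lemma 3(ii) gives

$$\|v_{t'}-v_t\|\le\theta p\|\alpha\|_\infty\le\frac{\theta p}\eta\|w_{t'}-w_t\|\le\frac\zeta{4T}(h_t+h_{t'}).$$

Fix a member $t$, and let $\bar h$ be the largest value of $h$ on the streak up to $t$. Any two vectors $v$ on this part of the streak are within distance $\zeta\bar h/2$. Thus $h_t\ge\bar h/2$, and so $\|v_t-v_{t_0}\|\le\zeta h_t$. It follows that

$$\langle v_t,a_t\rangle=3^{-l}\langle v_t-v_{t_0},\xi\rangle-\zeta h_t\le0.$$

Also $\langle w_t,b_t\rangle\le0$. Hence all $T$ trials are mistakes.

*The competitor.* Let $u=e_0+\sum_{i,l}u_{i,l}$ and $f=(u/\theta,0)$, so that $\langle f,z_t\rangle=\langle u,a_t\rangle$. We have

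$$\|u\|\le d\sqrt B,\qquad\theta^{-1}=800\,T^{3/2}p^{9/4},\qquad T\le L+d^2\log B.$$

Therefore $5\|f\|\le B$ if $c_0$ is large enough.

The score $\langle u,a_t\rangle$ of a free trial is $1$. In stage $(i,l)$, the earlier increments in $E_i$ sum to a vector orthogonal to every $\xi_t$, and the later ones have total norm at most $3^l/4$. So every balanced trial has score at most $3/4$, and the balanced scores of the stage sum to at least $\|Z\|/4-T_0\zeta$. In particular, every loss equals one minus the score.

Suppose the stage has $\Phi$ free trials. Consecutive streaks are separated by at least $m$ free trials, so there are at most $1+\Phi/m$ streaks. By orthogonality, $\|Z\|^2$ is the sum of the squared streak sizes. By Cauchy–Schwarz, the number of mistakes minus the loss of $f$ in the stage is at least

$$\Phi+\frac{T_0-\Phi}{4\sqrt{1+\Phi/m}}-\frac1{100}.$$

Put $Q=m^{1/3}T_0^{2/3}$, so that $m\le Q\le T_0$. If $\Phi\ge Q/2$, the first term is at least $Q/2$. Otherwise the second is at least $\frac{T_0}8\sqrt{2m/(3Q)}=\frac Q8\sqrt{2/3}$. In both cases the whole expression is at least $Q/11$. Summing over stages,

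$$T-\mathcal L(f)\ge\tfrac1{11}(Jm)^{1/3}T^{2/3}.\tag{6}$$

*Conclusion.* If $L\ge Jm$, then $L/2\le T\le L$ and $\mathcal L(f)\le L$. By (6), the mistakes exceed the loss by $\Omega(\Lambda^{1/3}L^{2/3})$, which is the dominant term in this range.

If $L<Jm$, then $T_0=m$ and each stage has at most one streak. Its vector is $\xi=Z/\|Z\|$, so every balanced score is at least $1/4-\zeta\ge1/5$. The competitor $5f$ then has zero loss. The mistakes exceed this loss by $Jm=\Omega(\Lambda)$, which is the dominant term in this range.

In either case, append copies of $z=0$ until the competitor's loss lies in $(L-1,L]$. Each copy adds one mistake and one unit of loss. The rounding loss is absorbed because $Jm\ge K$ is large when $c_0$ is large. ■

Taking $k=2$ shows that, for fixed $\epsilon$, the bound of Corollary 1(i) is optimal up to a constant factor throughout the range of Theorem 2. C-DUOL attains it without knowing $d$, $B$ or $L$.

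## 5. Discussions and Future Directions

The resource limited here is the number of weight changes. C-DUOL stores examples whose current weight is zero, its weights are not capped by $C$, and computing a center costs much more than a DUOL step. We have not optimized the constants or run experiments.

Theorem 2 needs some lower bound on $B$, since the Perceptron makes at most $L+B\sqrt L+B^2$ mistakes in every dimension. We have not determined the exact transition between the two regimes. Our lower bounds concern deterministic algorithms, and the optimal rate for randomized algorithms against an oblivious adversary is left open. The sharp $L^{2/3}$ term is attained by a run tuned to $d$, $B$ and $L$, and we do not know whether this tuning can be removed at no cost.

## 6. Conclusions

Revising one earlier weight per trial reduces the worst-case dependence on the competitor norm from quadratic to logarithmic in fixed dimension. C-DUOL achieves this reduction with a hinge loss coefficient arbitrarily close to one, and it retains the DUOL guarantee up to a factor $1+\epsilon$ in the leading terms. For large norms, the optimal bound for deterministic double updating is $L+\Theta\big(d^2\log B+(d^2\log B)^{1/3}L^{2/3}\big)$.

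## Appendix A. The Proof for Proposition 2

Use unit vectors $z_t=(1/B,b_t)$ with $b_t\in\mathbb R^2$, so that $\|b_t\|\ge0.86$. The competitor $(B,0,0)$ has zero loss. Write $f_t=(S_t/B,w_t)$, where $S_t$ is the sum of the weights.

Choose $b_t$ at angle at most $\pi/3$ from $-w_{t-1}$, if this vector is nonzero, and at angle at least $1/t$ from each $-b_i$ with $i<t$. This is possible because the excluded arcs have total length less than $2<2\pi/3$. Then, for all $i<t$,

$$1+\langle z_t,z_i\rangle\ge1-\cos(1/t)\ge1/(3t^2).$$

Let $\gamma$ be the new weight and $\gamma'$ the change of the auxiliary weight, with $\gamma'=0$ in a single update. An auxiliary example has score at most one and $\langle z_t,z_b\rangle\le0$. Coordinatewise optimality therefore gives $\gamma'\ge0$ and $\gamma\ge\min\{C,\ell(\langle f_{t-1},z_t\rangle)\}$.

The dual objective never decreases. Hence $\|f_t\|^2\le2S_t$, and in a double update

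$$\tfrac14\big(1+\langle z_t,z_b\rangle\big)(\gamma+\gamma')^2\le\tfrac12\|\gamma z_t+\gamma'z_b\|^2\le(\gamma+\gamma')(1+\|f_{t-1}\|).$$

In a single update $\gamma\le1+\|f_{t-1}\|$. In both cases,

$$S_t-S_{t-1}\le12t^2\big(1+\sqrt{2S_{t-1}}\big)\le24t^2\sqrt{1+S_{t-1}}.$$

Thus $\sqrt{1+S_t}\le\sqrt{1+S_{t-1}}+12t^2$, and $S_t\le169t^6$. Also $S_t\le Ct$. So $S_t\le B^2/10$ for all $t\le T:=\lfloor\max\{B^2/(10C),B^{1/3}/4\}\rfloor$.

For these $t$ we have $\langle f_{t-1},z_t\rangle\le0.1-0.43\|w_{t-1}\|$. Trial $t$ is therefore a mistake if $\|w_{t-1}\|\ge1/4$. Moreover, every new weight is at least $0.9$, and weights never decrease, so $\gamma'\le C-0.9$.

If $\gamma<C$, optimality gives $\langle f_t,z_t\rangle=1$, and so $\|w_t\|\ge0.9$. If $\gamma=C$, then $\|w_t-w_{t-1}\|\ge0.86(\gamma-\gamma')>1/2$. In both cases $\max(\|w_{t-1}\|,\|w_t\|)\ge1/4$. Hence, of any two consecutive trials among the first $T$, at least one is a mistake. ■

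## Appendix B. The Proof for Lemma 1

Write $(\mu,A)=(\mu_j,A_j)$. Terms with $a_i=0$ are constant and can be discarded. For $s>0$ we have $\psi(v,s)=s\phi(v/s)$, where

$$\phi(x)=\begin{cases}0,&x\le-1,\\(1+x)^2/4,&|x|\le1,\\x,&x\ge1.\end{cases}$$

Put $p_i=Aa_i$, $s_i=\|p_i\|$ and $x_i=(1-\langle\mu,a_i\rangle)/s_i$. The partial derivatives of $\psi$ at the $i$-th term are

$$\partial_v\psi=\phi'(x_i)\in[0,1],\qquad\partial_s\psi=\omega_i:=\tfrac14\max(0,1-x_i^2).$$

The function $P(h,H)=F_j(\mu+Ah,A(I+H))$ is convex on its domain $H\succ-I$ and is minimized at $(0,0)$. Its gradient vanishes there, which gives

$$\mu=\lambda B^2\sum_i\phi'(x_i)a_i,\qquad\frac{A^2}{B^2}+W=I,\qquad W:=\lambda\sum_i\frac{\omega_i}{s_i}p_ip_i^\top.\tag{7}$$

In particular, $0\preceq W\preceq I$ and $A\preceq BI$. Let $\nu$ be the smallest eigenvalue of $A$. Evaluating the matrix identity on a corresponding unit eigenvector, and using $s_i\ge\nu\|a_i\|$, gives $1\le\nu^2+j\nu$. So $\nu\ge1/(1+j)$, which proves (i).

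For (ii), first let $\tau\le1/3$. Call the *remainder* of a summand of $P$ its value at $(h,H)$ minus its first-order expansion at $(0,0)$. Each remainder is nonnegative, and they sum to $P(h,H)-\Psi_j$.

By (7), the quadratic term has remainder at least $\frac12h^\top(I-W)h$. The log-determinant term has remainder at least $\frac13\|H\|_F^2$, since $x-\log(1+x)\ge x^2/3$ for $|x|\le1/3$.

Consider a hinge term with $|x_i|<1$, and drop the index. Its new arguments are $v'=xs-\langle h,p\rangle$ and $s'=\|(I+H)p\|$. Put $x'=v'/s'$. We have $|s'-s|\le\|Hp\|\le s/3$, and therefore

$$\Delta:=|x'-x|=\frac{|\langle h,p\rangle+x(s'-s)|}{s'}\le1.$$

The norm $s'$ is at least its linearization in $H$, and $\omega\ge0$. So the remainder of this term, without the factor $\lambda$, is at least

$$\psi(v',s')-\phi'(x)v'-\omega s'=s'\big[\phi(x')-\phi(x)-\phi'(x)(x'-x)\big].$$

Within distance $1-|x|$ of $x$ we have $\phi''=1/2$. The bracket is thus at least

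$$\tfrac14\Delta\min(\Delta,1-|x|)\ge\tfrac14(1-|x|)\Delta^2\ge\tfrac12\omega\Delta^2.$$

Using $s'\le3s$ and $(a+b)^2\ge a^2/2-b^2$, the remainder is at least

$$\frac\omega{6s}\Big(\frac12\langle h,p\rangle^2-\|Hp\|^2\Big).$$

This also holds when $|x|\ge1$, because then $\omega=0$. The hinge terms together therefore contribute at least $\frac1{12}h^\top Wh-\frac16\mathrm{tr}(HWH)$. Since $\mathrm{tr}(HWH)\le\|H\|_F^2$,

$$P(h,H)-\Psi_j\ge\tfrac12h^\top(I-W)h+\tfrac1{12}h^\top Wh+\tfrac16\|H\|_F^2\ge\frac{\tau^2}{12}.$$

The case $\tau>1/3$ follows because a convex function is nondecreasing along rays from its minimizer. ■

## Appendix C. The Proof for Lemma 3

We use the standard net argument for sparse combinations of random vectors (see Baraniuk et al., 2008). Draw $g_1,\ldots,g_T$ independently and uniformly from the ball of radius $1/(4\sqrt p)$ in $\mathbb R^p$. Put $\mathcal B_t=\{g_t\pm e_i/2:i\le p\}$, where $e_1,\ldots,e_p$ is the standard basis. The norm bound is immediate, and (i) follows from $\|w\|_\infty\ge\|w\|/\sqrt p$.

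For (ii), normalize to $\|\alpha\|_\infty=1$ and round each entry to the nearest multiple of $\eta/p$. Since $p/\eta$ is an integer, the entries $0$ and $\pm1$ are preserved. The sum $\sum_t\alpha_tb_t$ changes by at most $\eta$. It therefore suffices that every rounded sum have norm greater than $2\eta$.

Each nonzero term is specified by one of $T$ indices, one of $2p$ tags and one of at most $3p/\eta$ coefficients. Allowing zero coefficients as padding, there are at most $(6Tp^2/\eta)^{p/2}$ rounded sums. In each of them some $g_t$ has coefficient $\pm1$. Conditioned on the other vectors, the sum has norm at most $2\eta$ with probability at most $(8\eta\sqrt p)^p$. The total failure probability is at most $(384Tp^3\eta)^{p/2}<1$. ■
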